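# How Much Variation Resistance Is Enough? The Exact Worst-case Overestimation of the Variation-resistant Target

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Variation-resistant Q-learning, Estimation Bias, Winner's Curse, Log-concavity.

**Abstract:** Variation-resistant Q-learning first selects the greedy action and then corrects its value by a multiple of that action's own variation. The noise of the other actions is ignored, although it also causes overestimation. In this paper, we ask which multiple removes overestimation for all reward means and all unequal reward variances. Firstly, we prove a sharp inequality for independent log-concave errors of a common shape. It bounds the expected excess of the largest estimate over the largest mean by a constant times the expected scale of the winner. Secondly, we treat the finite memory that the algorithm actually uses. For a state with terminal actions, Gaussian rewards and reward-independent sampling, we obtain the exact worst-case steady-state overestimation for every number of noisy actions, constant step size, memory capacity and negative parameter. It decreases linearly and vanishes at an explicit critical parameter. Finally, we show that no parameter suffices for arbitrary reward distributions or, with unbounded memory, for two consecutive decisions.

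## 1 INTRODUCTION

The largest of several noisy, unbiased action-value estimates is too large on average (Thrun and Schwartz, 1993). Double Q-learning (Van Hasselt, 2010) avoids this by selecting and evaluating on separate data. However, it divides the experience between two estimates and has no parameter for adjusting its bias.

Bias-corrected Q-learning (Lee et al., 2013) subtracts a term derived from an approximation for many actions. Maxmin Q-learning (Lan et al., 2020) has an exact bias formula, but it assumes identically distributed uniform errors. 2RA Q-learning (Schmitt-Förster and Sutter, 2024) subtracts a radius chosen by the user. Its guarantee of underestimation requires this radius to cover the estimation error.

Variation-resistant Q-learning (Pentaliotis and Wiering, 2021) adds to the greedy action's estimate $\lambda$ times the mean absolute deviation of its recent values. Its authors showed experimentally that $\lambda$ controls the bias and left a proof as future work. Since only the winner's noise is measured, it is not clear that one value of $\lambda$ can serve all configurations of unequal variances.

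Moment inequalities do not settle this. Aven (1985) bounded the bias of a maximum in terms of the total variance, and Viakhirev et al. (2026) recently found the sharp constant for independent errors. These bounds are distribution-free, but they involve every action, including those that almost never win.

The closest result that we know is due to Russo and Zou (2020) and was extended by Jiao et al. (2017). If $A$ is selected among $N$ estimates $X_a$ with means $\mu_a$ and sub-Gaussian scales $\theta_a$, it gives

$$\mathbb E[X_A-\mu_A]\le\sqrt{2\ln N}\,\sqrt{\mathbb E[\theta_A^2]}.\tag{1}$$

This allows any dependence and any selection rule. However, subtracting the winner's scale removes $\mathbb E[\theta_A]$ on average, which can be an arbitrarily small fraction of $\sqrt{\mathbb E[\theta_A^2]}$. Confidence intervals built from the winner's scale (Shi and Barber, 2026) control coverage, which is a different requirement.

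**Contributions.** We bound the overestimation of the largest mean in terms of $\mathbb E[\theta_A]$. The constant is the best possible for every log-concave noise shape and every number of noisy actions (theorem 1). We then determine the exact worst-case overestimation of the variation-resistant target for Gaussian rewards (theorem 2). This result is not asymptotic, and it accounts for the dependence between the current estimate and the memory.

**Paper Outline.** Section 2 defines the setting, and section 3 presents the two main results. Section 4 evaluates the critical parameter and gives two counterexamples. Section 5 concludes. The theorems are proved in the appendix.

## 2 THEORETICAL BACKGROUND

### 2.1 Variation-resistant Q-learning

For each state-action pair, the tabular algorithm stores the last $n\ge2$ values of $Q$, including the current one. If these are $Q_1,\dots,Q_m$, with $m\le n$ and mean $\overline Q$, then $\sigma=\frac1m\sum_j|Q_j-\overline Q|$. A transition to a state $s'$ with reward $R$ has the target $R+\gamma\widetilde Q$, where

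$$\widetilde Q=Q(s',A)+\lambda\sigma(s',A),\qquad A=\arg\max_aQ(s',a).\tag{2}$$

The value $\lambda=0$ gives Q-learning.

### 2.2 The Bias of a Target

We consider a state $s'$ whose finitely many actions all end the episode, as in the two illustrative processes of Pentaliotis and Wiering (2021). All rewards are independent, and action $a$ has a fixed reward distribution with mean $\mu_a$. At most $K$ actions are *noisy*, and the others have deterministic rewards. With $\mu_*=\max_a\mu_a$, the *bias* is

$$B(\lambda)=\mathbb E[\widetilde Q]-\mu_*.$$

The actions are sampled independently of the rewards, in one of two regimes:

1. **Steady state:** The step size is a constant $\alpha\in(0,1]$, and the estimates have their stationary distribution.
2. **Finite time:** The $j$-th update of an action has step size $\alpha_j$, with $\alpha_1=1$. Each noisy action has been updated $k\ge2$ times, and each other action at least once.

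In both regimes the estimates are independent and unbiased, and a deterministic action has $Q=\mu_a$ and $\sigma=0$. By *unbounded memory* we mean the limit $n\to\infty$ of the steady state, in which $\sigma=\mathbb E|Q-\mathbb EQ|$ by the ergodic theorem.

### 2.3 Log-concave Noise

A density is log-concave if its logarithm is concave. Examples are the Gaussian, uniform, logistic, Laplace and exponential densities. Such a density is bounded and has exponentially decaying tails. Log-concavity is preserved by integration over half-lines, by convolution and by nondegenerate weak limits (Saumard and Wellner, 2014).

We write $G$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $\kappa=\mathbb E|G|=\sqrt{2/\pi}$. We also write $x^+=\max(x,0)$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$.

## 3 THE CRITICAL VARIATION RESISTANCE

### 3.1 Correcting by the Winner's Scale

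Let $Z$ have a log-concave density with $\mathbb P(Z>0)>0$. Let $M_K$ be the maximum of $K$ independent copies of $Z$, and define

$$c_K=\mathbb E[M_K\mid M_K>0].$$

Consider estimates $X_a=\mu_a+\theta_aZ_a$, where the $Z_a$ are independent copies of $Z$ and at most $K$ of the scales $\theta_a\ge0$ are positive. Let $A=\arg\max_aX_a$. **Theorem 1** states that, for all locations and scales,

$$\mathbb E[(X_A-\mu_*)^+]\le c_K\,\mathbb E[\theta_A;\,X_A>\mu_*].\tag{3}$$

Consequently,

$$\mathbb E[X_A-c_K\theta_A]\le\mu_*.\tag{4}$$

Both are equalities for $K$ identical noisy actions and one deterministic action, all at the same location. We call this configuration the *tied problem*.

Suppose that the reward errors are multiples of one centered log-concave variable. The steady-state estimation errors are then multiples of a centered log-concave variable $Z$. With unbounded memory, we have $\sigma=\theta_a\mathbb E|Z|$. The bias is therefore nonpositive for all means and scales if and only if

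$$\lambda\le-c_K/\mathbb E|Z|.$$

For one noisy action with symmetric noise, the critical value is exactly $-1$.

Inequality 4 also applies to Gaussian samples of unequal sizes and unknown variances. There, $\theta_a$ may be replaced by the unbiased estimate of the standard error based on the sample standard deviation, because it is independent of the sample means.

### 3.2 Correcting with a Finite Memory

A finite memory makes $\sigma$ random and dependent on the estimate used for selection. Assume Gaussian rewards. The memory of a noisy action $a$ is then distributed as $\mu_a+\theta_a(U_1,\dots,U_m)$. Here $\theta_a$ is the standard deviation of its current estimate, and $U$ is a centered Gaussian vector with $\operatorname{Var}U_m=1$. The distribution of $U$ does not depend on the action. Define

$$b_j=\operatorname{Cov}(U_j-\overline U,U_m),\qquad \eta_j=\sqrt{\operatorname{Var}(U_j-\overline U)-b_j^2},$$

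and let $b=\frac1m\sum_j|b_j|$ and $\eta=\frac1m\sum_j\eta_j$. Given $U_m=y$, the expected mean absolute deviation of $U$ is

$$d(y)=\frac1m\sum_{j=1}^m\mathbb E|b_jy+\eta_jG|.\tag{5}$$

We define the *critical variation resistance* by

$$\Lambda_K=\frac{\int_0^\infty y\,\varphi(y)\Phi(y)^{K-1}\,dy}{\int_0^\infty d(y)\,\varphi(y)\Phi(y)^{K-1}\,dy}.\tag{6}$$

**Theorem 2** states that, for every $\lambda\le0$, the largest bias over all problems with at most $K$ noisy actions and all $\theta_a\le\theta$ is

$$\max B(\lambda)=\theta\,\mathbb E[M_K^+]\left(1-\frac{|\lambda|}{\Lambda_K}\right)^{+}.\tag{7}$$

The factor $\theta\,\mathbb E[M_K^+]$ is the worst-case bias of Q-learning.

Equation 7 holds in the steady state for all $\alpha$ and $n$. At finite times, it holds for all $k\ge2$ when $\alpha_j=1/j$, and also when $\alpha_j=j^{-0.8}$ and $n\le150$. The last case includes the step sizes and memory capacity of the tabular experiment of Pentaliotis and Wiering (2021).

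### 3.3 Discussion

These results determine which signs the bias can take:

- If $\lambda\ge0$, no problem is underestimated, by Jensen's inequality.
- If $-\Lambda_K<\lambda<0$, the tied problem is overestimated, while a state whose only action is noisy is underestimated.
- If $\lambda\le-\Lambda_K$, no problem is overestimated.

The order of the operations in equation 2 is essential. Suppose that we corrected first and used $\max_a(Q+\lambda\sigma)$. In the Gaussian tied problem, this quantity is always at least $\mu_*$ and exceeds it with positive probability. It therefore overestimates for every $\lambda$. The same argument applies to Maxmin Q-learning with any ensemble size.

The reference point $\mu_*$ is also essential. Consider the two estimates $0$ and $G-\Delta$. Then $\mathbb E[X_A-\mu_A]/\mathbb E[\theta_A]=\varphi(\Delta)/(1-\Phi(\Delta))$, which is unbounded. Thus the root mean square in equation 1 cannot be replaced by a mean, whatever the constant.

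Deterministic actions hardly affect the constant in equation 4. If they are forbidden, identical Gaussian actions still force a constant of at least

$$\mathbb E[M_K]\ge(1-2^{-K})c_K-2^{-K}\kappa\ge(1-2^{1-K})c_K.$$

Two assumptions can be dropped at the cost of exactness. With arbitrary step sizes starting at $\alpha_1=1$ and unequal update counts, each noisy action has its own function $d_a\ge d_a(0)$. Equation 4 then shows that $\lambda\le-c_K/\min_ad_a(0)$ suffices. For arbitrarily dependent Gaussian errors, proposition 1 gives equation 3 with a constant that is asymptotic to $\sqrt{2\ln K}$, as $c_K$ is.

## 4 EXAMPLES AND COUNTEREXAMPLES

### 4.1 Long and Short Memories

Consider Gaussian rewards in the steady state, where $\operatorname{Cov}(U_i,U_j)=(1-\alpha)^{|i-j|}$. Since $\kappa\eta\le d(y)\le\kappa\eta+by$ for $y\ge0$, we have

$$\frac{c_K}{\kappa\eta+bc_K}\le\Lambda_K\le\frac{c_K}{\kappa\eta}.\tag{8}$$

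Let $w=\frac1m\sum_j\operatorname{sd}(U_j-\overline U)$. Equation 6 gives $\Lambda_1=1/w$, and theorem 2 implies $\Lambda_K\ge\Lambda_1$. Moreover,

$$w^2\le\frac1{n^2}\sum_{i,j}\left(1-(1-\alpha)^{|i-j|}\right)<\min\left(1,\frac{n\alpha}3\right),$$

so that

$$\Lambda_K>\max\left(1,\sqrt{3/(n\alpha)}\right).\tag{9}$$

For long memories, note that $b$ and $\operatorname{Var}\overline U$ are at most $2/(n\alpha)$, and that $1-\operatorname{sd}(\overline U)-b\le\eta\le w<1$. Equation 8 therefore gives $\Lambda_K\to c_K/\kappa$ as $n\alpha\to\infty$. Table 1 shows the first values.

Table 1: Constants for $K$ Gaussian actions and one deterministic action, rounded to three decimals.

| $K$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Constant in equation 1 | 1.177 | 1.482 | 1.665 | 1.794 |
| $c_K$ | 0.798 | 0.908 | 1.015 | 1.115 |
| Limit of $\Lambda_K$ | 1 | 1.138 | 1.272 | 1.398 |

For fixed $n$ and $\alpha\to0$, we have $b=O(\alpha)$ and $\operatorname{Var}(U_i-U_j)=2\alpha|i-j|+O(\alpha^2)$. Hence $\eta\sim w_n\sqrt{2\alpha}$, where $w_n$ is the value of $w$ for $n$ successive positions of a unit-variance random walk. Equation 8 gives

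$$\Lambda_K\sim\frac{\sqrt\pi\,c_K}{2w_n\sqrt\alpha}.$$

For $n=2$ we have exactly $\Lambda_1=\sqrt{2/\alpha}$.

By equation 9, the published choice $n=150$, $\lambda=-3$ overestimates the tied problem for every constant step size below $1/450$. With $\alpha_j=j^{-0.8}$, the stored values differ by $O(\alpha_k)$ in root mean square, while the current estimate has variance at least $\alpha_k/2$ for unit-variance rewards (see the proof of lemma 2). Hence $\Lambda_K\ge1/w$ grows at least like $k^{0.4}$, and every fixed $\lambda$ eventually overestimates the tied problem.

### 4.2 Rare Losses

No parameter works for all reward distributions. Fix $\lambda<0$, $\alpha\in(0,1)$ and $n$, and consider the steady state. One action pays zero. The other pays $\epsilon-1$ with probability $\epsilon$ and $\epsilon$ otherwise, so $\mu_*=0$.

The noisy estimate is $\epsilon-S$, where $S=\sum_{j\ge0}\alpha(1-\alpha)^jI_j$ and $I_j$ indicates a loss $j$ updates ago. All stored values of $S$ lie in $[0,CS]$ with $C=(1-\alpha)^{1-n}$, so $\sigma\le CS$. The noisy action is greedy only if $S\le\epsilon$, and hence $|\widetilde Q|/\epsilon\le1+|\lambda|C$.

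As $\epsilon\to0$, the last $\lfloor\epsilon^{-1/2}\rfloor$ updates contain no loss with probability tending to one. Thus $S/\epsilon\to0$ in probability, and bounded convergence gives $B(\lambda)/\epsilon\to1$. The bias is therefore positive for small $\epsilon$.

### 4.3 Two Consecutive Decisions

With unbounded memory, no parameter works for two consecutive decisions, even with Gaussian rewards. Fix $\lambda<0$ and $\alpha,\gamma\in(0,1]$, and sample actions uniformly.

Each of two states $s_1$ and $s_2$ has a terminal action that pays zero. The other action of $s_1$ pays $-t\le0$ and leads to $s_2$. The other action of $s_2$ is terminal and Gaussian, and its estimate is distributed as $G-\Delta$ with $\Delta>0$. Both states have optimal value zero.

Let $h=|\lambda|\kappa$. The translated value of $s_2$ is $W=(G-\Delta-h)\mathbf 1_{\{G>\Delta\}}$, so

$$W\ge-h,\qquad\mathbb E|W|\le(1+h)e^{-\Delta^2/2}.$$

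The estimate of the continuing action of $s_1$ is $V-t$, where $V=\gamma\sum_{j\ge0}\alpha(1-\alpha)^jW_j$ and the $W_j$ are the past values of $W$. Put

$$H(t)=\mathbb E(V-t)^+,\qquad \zeta=|\lambda|\,\mathbb E|V-\mathbb EV|\le2|\lambda|(1+h)e^{-\Delta^2/2}.$$

For almost every $t$, the bias at $s_1$ is $H(t)-\zeta\,\mathbb P(V>t)=H(t)+\zeta H'(t)$. If it were nonpositive for all $t\in[0,1]$, then

$$H(1)\le H(0)e^{-1/\zeta}\le(1+h)e^{-1/\zeta},$$

which is doubly exponentially small in $\Delta^2$. However, $V\ge\gamma\alpha W_0-h$. For large $\Delta$, this gives

$$H(1)\ge\mathbb P(V>2)\ge\mathbb P\left(G>\Delta+h+\frac{2+h}{\gamma\alpha}\right)\ge e^{-\Delta^2},$$

a contradiction. Hence the bias is positive for some $\Delta$ and $t$.

## 5 CONCLUSION

We showed that the winner's scale alone is enough to correct the maximum of independent log-concave estimates of a common shape. Unequal means and scales never require a larger multiple than the tied problem does. For Gaussian rewards at a state with terminal actions, this remains true with the finite memory of Variation-resistant Q-learning, and equation 7 describes exactly how its parameter controls overestimation.

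**Future Work.** Our results do not cover reward-dependent sampling, such as ε-greedy exploration. It is also open whether a finite memory admits a safe parameter in deeper processes, since section 4.3 uses unbounded memory. A third problem is to find the exact constant in equation 3 for correlated errors or for errors of different shapes.

## APPENDIX

**Definition 1.** A Gaussian memory is *regular* if $b\le\eta$, in the notation of section 3.2.

Both theorems rest on the following lemma, whose proof shows that raising a largest scale cannot increase the corrected excess. The function $\tau$ is a variant of the Stein kernel, and its use for integration by parts is classical (Stein, 1986).

**Lemma 1.** *Let $f$ be a positive, continuously differentiable, log-concave density with distribution function $F$. Put $g=f/F$ and $\nu=fF^{K-1}$. Let $p$ be continuous on $[0,\infty)$ with at most linear growth, and define*

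$$\tau(y)=\frac1{\nu(y)}\int_0^y(p(x)-x)\,\nu(x)\,dx.$$

*Suppose that:*

1. *$\tau(y)\ge0$ for all $y>0$.*
2. *If $K\ge2$, then for all $y>0$ and $r\ge1$,*
$$\tau(y)\left[r-\frac{g(y)}{g(ry)}\right]\le y\,[rp(y)-p(ry)].$$

*Take at most $K$ independent variables $Y_a=Z_a-\delta_a$, where $Z_a$ has density $f$ and $\delta_a\ge0$. For any $\theta_a>0$, the index $A=\arg\max_a\theta_aY_a$ satisfies*

$$J:=\mathbb E[\theta_A(Y_A-p(Y_A));\,Y_A>0]\le0.$$

*Proof.* We may assume that there are exactly $K$ variables. The case of fewer follows by letting some $\delta_a\to\infty$ and using dominated convergence.

Write $\psi(y)=y-p(y)$, and let $f_a,F_a,g_a$ denote $f,F,g$ with their arguments increased by $\delta_a$. With the $\delta_a$ fixed,

$$J(\theta)=\sum_i\theta_i\int_0^\infty\psi(y)f_i(y)\prod_{l\ne i}F_l(\theta_iy/\theta_l)\,dy.$$

Since $f$ is bounded and continuous and has a finite second moment, $J$ is continuously differentiable on $(0,\infty)^K$, and we may differentiate under the integral.

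Fix $i$, and put $r_l=\theta_i/\theta_l$ and $q(y)=f_i(y)\prod_{l\ne i}F_l(r_ly)$. The derivative of the $i$-th summand with respect to $\theta_i$ is

$$\int_0^\infty q(y)\psi(y)\Big[1+\sum_{l\ne i}r_ly\,g_l(r_ly)\Big]dy.$$

For $l\ne i$, differentiate the $l$-th summand and substitute $r_ly$ for its integration variable. The result is

$$-\int_0^\infty q(y)\,\psi(r_ly)\,y\,g_l(r_ly)\,dy.$$

Since $r\psi(y)-\psi(ry)=-[rp(y)-p(ry)]$, we obtain

$$\frac{\partial J}{\partial\theta_i}=\int_0^\infty\psi q\,dy-\sum_{l\ne i}\int_0^\infty q(y)\,g_l(r_ly)\,y\,[r_lp(y)-p(r_ly)]\,dy.\tag{10}$$

Now suppose that $\theta_i$ is a largest scale, so that every $r_l\ge1$. By log-concavity, $(\ln f_i)'\le(\ln f)'$ and $g_l\le g$. Therefore

$$\Big(\ln\frac q\nu\Big)'(y)\le\sum_{l\ne i}[r_lg_l(r_ly)-g(y)]\le\sum_{l\ne i}g_l(r_ly)\left[r_l-\frac{g(y)}{g(r_ly)}\right].$$

We have $(\tau\nu)'=-\psi\nu$ and $\tau(0)=0$. Integration by parts, followed by the two conditions, gives

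$$\begin{aligned}\int_0^T\psi q\,dy&=-\tau(T)q(T)+\int_0^T\tau q\,\Big(\ln\frac q\nu\Big)'dy\\&\le\sum_{l\ne i}\int_0^Tq(y)\,g_l(r_ly)\,y\,[r_lp(y)-p(r_ly)]\,dy.\end{aligned}$$

Letting $T\to\infty$ and comparing with equation 10 shows that $\partial J/\partial\theta_i\le0$ whenever $\theta_i$ is a largest scale.

Finally, consider the path $\theta_a(u)=\min(\theta_a,u)$ for $0<u\le\max_a\theta_a$. It is piecewise linear, and only its largest coordinates move. Hence $J(\theta(u))$ is nonincreasing. It tends to zero as $u\to0$, so $J(\theta)\le0$. □

**Theorem 1.** *Let $Z$ have a log-concave density with $\mathbb P(Z>0)>0$. Let $X_a=\mu_a+\theta_aZ_a$ be finitely many variables, where the $Z_a$ are independent copies of $Z$ and at most $K$ of the $\theta_a\ge0$ are positive. Then inequalities 3 and 4 hold, with equality for the tied problem.*

*Proof.* First suppose that the density is positive and smooth. We apply lemma 1 with the constant function $p=c_K$, which we abbreviate to $c$. By definition, $\int_0^\infty(c-x)\nu(x)\,dx=0$. The integrand is first positive and then negative, so condition 1 holds.

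For condition 2, let

$$\Psi(y)=\nu(y)\,[cy-\tau(y)].$$

Then $\Psi(0)=\Psi(\infty)=0$ and

$$\Psi'(y)=y\,\nu(y)\,[1+c\,(\ln\nu)'(y)].$$

The bracket is nonincreasing because $\nu$ is log-concave. Thus $\Psi$ first increases and then decreases, so $\Psi\ge0$ and $\tau(y)\le cy$. Since $g(y)\ge g(ry)$, we obtain

$$\tau(y)\left[r-\frac{g(y)}{g(ry)}\right]\le\tau(y)(r-1)\le cy(r-1),$$

which is condition 2.

On the event $X_A>\mu_*$, the winner is noisy. Lemma 1 with $\delta_a=(\mu_*-\mu_a)/\theta_a$ is therefore inequality 3.

For a general density, add to each $Z_a$ an independent copy of $\epsilon G$. The new density is positive, smooth and log-concave. Almost surely, no noisy estimate is tied with another or with $\mu_*$. Both sides of inequality 3, including $c_K$, therefore converge as $\epsilon\to0$ by dominated convergence.

Inequality 4 follows because $X_A-c_K\theta_A\le\mu_*$ on the event $X_A\le\mu_*$. In the tied problem with common scale $\theta$,

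$$X_A-c_K\theta_A-\mu_*=\theta(M_K-c_K)\mathbf 1_{\{M_K>0\}},$$

which has mean zero. □

For exponential variables with a common left endpoint, theorem 1 can also be deduced from the ordering of normalized spacings of Pledger and Proschan (1971).

**Lemma 2.** *The memory is regular in each of the following cases:*

1. *In the steady state, for all $\alpha\in(0,1]$ and $n\ge2$.*
2. *For $\alpha_j=1/j$, all $k\ge2$ and all $n\ge2$.*
3. *For $\alpha_j=j^{-0.8}$, all $k\ge2$ and $2\le n\le150$.*

*Proof.* In the steady state, the $b_j$ are nondecreasing and sum to zero, and $\operatorname{Cov}(U_j-\overline U,U_1)=b_{n+1-j}$. Let $\rho=(1-\alpha)^{n-1}$. The variable $U_1-\rho U_n$ is independent of $U_n$ and has variance at most one. By the Cauchy–Schwarz inequality,

$$\eta_j\ge|\operatorname{Cov}(U_j-\overline U,U_1-\rho U_n)|=|b_{n+1-j}-\rho b_j|.$$

The signs $e_j=\operatorname{sign}(b_{n+1-j})$ are nonincreasing, so Chebyshev's sum inequality gives $\sum_je_jb_j\le0$. Hence

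$$\sum_j\eta_j\ge\sum_je_j(b_{n+1-j}-\rho b_j)\ge\sum_j|b_j|,$$

which proves case 1.

At finite times, take rewards of variance one. Let $Q^{(j)}$ be the estimate after $j$ updates and $v_j$ its variance. We claim that the memory is regular whenever

$$v_k\left(m-1+\frac1{v_{k-m+1}}\right)\le2,\qquad m=\min(n,k).\tag{11}$$

Every stored value is a weighted average of $m$ independent variables, namely $Q^{(k-m+1)}$ and the last $m-1$ rewards. Their precision-weighted average $\hat\mu$ is uncorrelated with every combination whose coefficients sum to zero. By equation 11, $\operatorname{Var}\hat\mu\ge v_k/2$, so

$$\operatorname{Var}(Q^{(k)}-\hat\mu)=v_k-\operatorname{Var}\hat\mu\le v_k/2.$$

Each deviation $D$ of a stored value from the memory mean is such a combination. Thus $\operatorname{Cov}(D,Q^{(k)})=\operatorname{Cov}(D,Q^{(k)}-\hat\mu)$, and the Cauchy–Schwarz inequality gives $b_j^2\le(b_j^2+\eta_j^2)/2$. This proves the claim.

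Since $Q^{(j)}$ is a weighted average of $j$ rewards, $v_j\ge1/j$. Therefore $kv_k\le2$ implies equation 11. This proves case 2, where $kv_k=1$.

In case 3, the recursion $v_k=(1-\alpha_k)^2v_{k-1}+\alpha_k^2$ expresses $v_k$ as a convex combination of $v_{k-1}$ and $\alpha_k/(2-\alpha_k)$. By induction,

$$\alpha_k/(2-\alpha_k)\le v_k\le v_{k-1}.$$

Put $z=k^{0.2}$, so that $\alpha_k=z/k$. Expanding the recursion shows that $v_{k-1}\le2/(k-1)$ implies $v_k\le2/k$ provided that

$$(z-2)^2+z^2/k\le2.$$

For $2\le k\le298$ we have $1\le z\le3.125$, so the two terms are at most $1.27$ and $0.66$. Hence $kv_k\le2$ for $k\le298$. For larger $k$, we have $(m-1)v_k\le149\,v_{298}\le1$ and $v_k/v_{k-m+1}\le1$, which again gives equation 11. □

**Lemma 3.** *For a regular Gaussian memory, the conditions of lemma 1 hold with $f=\varphi$ and $p=\Lambda_Kd$.*

*Proof.* Write $\Lambda=\Lambda_K$. The expression $\mathbb E|x+zG|$ is even and convex in each of $x$ and $z$, so it is nondecreasing in $|x|$ and in $|z|$. By equation 5, on $(0,\infty)$ the function $d$ is nondecreasing and $b$-Lipschitz, and $d(y)/y$ is nonincreasing. The triangle inequality and regularity also give

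$$d(y)\ge\mathbb E|by+\eta G|\ge b\,\mathbb E|y+G|\ge by.\tag{12}$$

In particular, $\Lambda b\le1$ by equation 6.

The function $p(x)-x$ has integral zero against $\nu$, and $p(x)/x$ is nonincreasing. Its sign can therefore only change from positive to negative, which proves condition 1.

For condition 2, let $K\ge2$ and $\ell(y)=-(\ln g)'(y)=y+g(y)$. The normal hazard function $\varphi/(1-\Phi)$ is convex on $\mathbb R$ (Sampford, 1953), so $g$ and $\ell$ are convex. Since $\ell(0)=\kappa$ and $\ell'(0)=1-2/\pi>1/3$, the function $\ell$ is increasing on $[0,\infty)$ and satisfies $\ell(y)\ge\kappa+y/3$ there. For $r\ge1$, we have

$$\frac{g(y)}{g(ry)}=\exp\int_y^{ry}\ell\ \ge\ 1+(r-1)y\ell(y),$$

$$rd(y)-d(ry)\ge(r-1)(d(y)-by).$$

It therefore suffices to prove

$$\tau(y)\,(1-y\ell(y))\le\Lambda y\,(d(y)-by).\tag{13}$$

This is immediate if $y\ell(y)\ge1$. Since $g(0.9)>0.3$, that covers all $y\ge0.9$.

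Let $y<0.9$. For $0\le x\le y$,

$$(\ln\nu)'(x)=-x+(K-1)g(x)\ge-x+0.3\ge-2x/3,$$

so $\nu(x)/\nu(y)\le e^{y^2/3}$. Put $h=d(y)-by/2$. Using $\Lambda b\le1$, equation 12 and the monotonicity of $d$, we obtain

$$\tau(y)\le\Lambda e^{y^2/3}\int_0^y(d(x)-bx)\,dx\le\Lambda e^{y^2/3}\,y\,h.$$

Moreover,

$$1-y\ell(y)\le1-\kappa y-y^2/3\le(1-\kappa y)\,e^{-y^2/3}.$$

The left side of equation 13 is thus at most $\Lambda yh(1-\kappa y)$, and its right side equals $\Lambda y(h-by/2)$. It remains to show that $\kappa h\ge b/2$.

The convex function

$$\mathbb E|y+G|-y/2=y\,(2\Phi(y)-3/2)+2\varphi(y)$$

is smallest at $y_0=\Phi^{-1}(3/4)<0.68$, where it equals $2\varphi(y_0)$. By equation 12,

$$\kappa h\ge\frac2\pi e^{-0.68^2/2}\,b\ge0.505\,b.\qquad\square$$

**Theorem 2.** *Consider the setting of section 2.2, and suppose that:*

1. *There are at most $K$ noisy actions, and their rewards are Gaussian.*
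2. *Every current estimate has standard deviation at most $\theta$.*
3. *The memory is regular, as it is in all cases of lemma 2.*

*Then for every $\lambda\le0$, the maximum of $B(\lambda)$ over all such problems is given by equation 7. In particular, the bias is nonpositive for all means and variances if and only if $\lambda\le-\Lambda_K$.*

*Proof.* Write each noisy estimate as $X_a=\mu_a+\theta_aZ_a$, and put $Y_a=(X_a-\mu_*)/\theta_a\le Z_a$. Given all current estimates, the expected deviation of action $a$ is $\theta_ad(Z_a)$. If $Y_a>0$, this is at least $\theta_ad(Y_a)$.

When no estimate exceeds $\mu_*$, we have $\widetilde Q\le\mu_*$. Otherwise the winner is noisy. Lemmas 1 and 3 therefore give

$$B(-\Lambda_K)\le\mathbb E\big[\theta_A\big(Y_A-\Lambda_Kd(Y_A)\big);\,X_A>\mu_*\big]\le0.$$

Also, $X_A-\mu_*\le\theta\max_aZ_a^+$, so $B(0)\le\theta\,\mathbb E[M_K^+]$.

The estimates of terminal actions do not depend on $\lambda$. Hence $B$ is affine and nondecreasing in $\lambda$, and the two bounds give the upper bound in equation 7.

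For the tied problem with scale $\theta$,

$$B(\lambda)=\theta\big(\mathbb E[M_K^+]+\lambda\,\mathbb E[d(M_K);M_K>0]\big)=\theta\,\mathbb E[M_K^+]\left(1+\frac\lambda{\Lambda_K}\right).$$

This attains the bound for $-\Lambda_K\le\lambda\le0$, and it is positive for every $\lambda>-\Lambda_K$. For $\lambda<-\Lambda_K$, a problem with only deterministic actions attains the value zero. □

**Proposition 1.** *Let $K\ge2$ and $u=\sqrt{2\ln K}$. If the $Z_a$ are standard normal with arbitrary dependence, then inequalities 3 and 4 hold with $u+1/u$ in place of $c_K$.*

*Proof.* Let $D=\mathbb E(X_A-\mu_*)^+$ and $L(x)=\mathbb E(G-x)^+$. For each noisy action, put $\delta_a=(\mu_*-\mu_a)/\theta_a$. Splitting the winner's excess at $u\theta_A$ gives

$$D\le u\,\mathbb E[\theta_A;X_A>\mu_*]+\sum_a\theta_aL(\delta_a+u).$$

The function $L$ is log-concave, so $L(\delta_a+u)\le L(\delta_a)L(u)/L(0)$. Furthermore, $\theta_aL(\delta_a)=\mathbb E(X_a-\mu_*)^+\le D$. The standard bound $1-\Phi(u)\ge u\varphi(u)/(1+u^2)$ gives $KL(u)/L(0)\le1/(1+u^2)$. The sum is thus at most $D/(1+u^2)$, and rearranging proves inequality 3. Inequality 4 follows as in theorem 1. □
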